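\documentclass[aps,pra,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\def\Tr{\operatorname{Tr}}
\def\T{\operatorname{T}}
\def\SWAP{\operatorname{SWAP}}
\def\PPT{\operatorname{PPT}}
\def\LOCC{\operatorname{LOCC}}
\def\id{\operatorname{id}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\op}[2]{|#1\rangle\!\langle #2|}
\newcommand{\norm}[1]{\Vert #1\Vert}

\begin{document}

\title{Short proofs of the strong converse bounds for entanglement and secret key from bipartite quantum interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A bipartite quantum interaction takes an input from each of two parties and returns an output to each. For finite-dimensional systems, Das, B\"auml, and Wilde proved two strong converse bounds: the bidirectional max-Rains information bounds PPT-assisted entanglement generation, and the bidirectional max-relative entropy of entanglement bounds LOCC-assisted secret key agreement. We give short proofs of both, with the same finite-blocklength inequalities and for the same adaptive protocols. For the first, we partially transpose the whole protocol and run it with a two-outcome instrument in place of the channel. The bound then says that a random sign has mean at most one. This argument needs no round-by-round estimate, no entanglement measure of states, no diamond norm, and no duality. For the second, we repeatedly delete the first channel use, so that the channel has to be estimated only on product inputs. Beyond elementary linear algebra, the only result quoted is Choi's criterion for complete positivity.
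\end{abstract}

\maketitle

\section{Introduction}

When two quantum systems interact with each other and with a bath that is initially uncorrelated with them, their joint evolution is a quantum channel $\mc{N}_{A'B'\to AB}$. If Alice holds $A'$ and $A$ while Bob holds $B'$ and $B$, one speaks of a bidirectional channel. Two-qubit gates, point-to-point channels, and sources of shared states are all of this form. The study of the capacities of such interactions goes back to \cite{BHLS03}.

We consider two tasks in which Alice and Bob use $\mc{N}$ a total of $n$ times and process their systems between the uses. In entanglement generation, the processing consists of completely PPT-preserving channels, where PPT stands for positive partial transpose, and the target is a maximally entangled state of Schmidt rank $M$. In secret key agreement, it consists of local operations and classical communication (LOCC), and the target is a private state with $K$ key values. The main result of Das, B\"auml, and Wilde \cite[Theorems~1 and~2]{DBW17} is that, in finite dimensions, reaching the target with fidelity at least $1-\varepsilon$ requires
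\begin{align}
(1-\varepsilon)M&\leq 2^{nR^{2\to2}_{\max}(\mc{N})},\label{eq:main-1}\\
(1-\varepsilon)K&\leq 2^{nE^{2\to2}_{\max}(\mc{N})},\label{eq:main-2}
\end{align}
respectively. The exponents involve the bidirectional max-Rains information, which is given by a semi-definite program, and the bidirectional max-relative entropy of entanglement.

The proofs in \cite{DBW17} proceed by amortization, following the point-to-point arguments of \cite{BW18,CM17}. One introduces an entanglement measure of states and shows that the processing cannot increase it. One then bounds its increase under one use of $\mc{N}$ on an arbitrary entangled input, sums over the rounds, and relates the final value to the fidelity.

The simplest earlier proof of \eqref{eq:main-1} that we know is that of B\"auml, Das, Wang, and Wilde \cite[Section~4.7]{BDWW19}. They rewrite the semi-definite program as a max-relative entropy between maps, under a diamond-norm constraint. They then prove that this quantity vanishes on the assisting channels, is subadditive under composition, and reduces to the max-Rains relative entropy on states. A one-shot converse for that state measure finishes the argument. In another approach, Regula and Takagi \cite{RT21} recover several point-to-point converses by substituting a dominating free map for each channel use. To obtain \eqref{eq:main-1} in that way, one must still identify the semi-definite program with a robustness and check that the protocol preserves the associated set of free maps.

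In this paper, we prove \eqref{eq:main-1} without any of these intermediate results. We read a feasible point of the semi-definite program as a quantum instrument with outcomes $\pm1$. The partial transpose of a PPT-assisted protocol is again a physical protocol, and so it can be run with this instrument. The bound follows because the probabilities in that experiment sum to one. The proof is a single chain of inequalities, \eqref{eq:chain-1}--\eqref{eq:chain-4}, which treats all $n$ uses at once.

The ingredients have their own history. Transposing a protocol, and turning the maximally entangled state into the swap operator, are ideas from \cite{Rai01,HW01}, which were applied to adaptive protocols in \cite{MRW16}. Domination of the channel by another map is used in \cite{BDWW19,RT21}. Simulating an unphysical map by an instrument with signed outcomes is a known quasiprobability technique, and the way we complete the instrument appears in \cite{ZZZW23}. What we add is the observation that, in combination, these ideas make the entanglement measure and all of its properties unnecessary.

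We prove \eqref{eq:main-2} by an induction that deletes the first channel use. The input to that use may be taken to be a product state, which is exactly the case covered by the definition of $E^{2\to2}_{\max}$. The saving here is more modest. The underlying operator inequality is the one behind the data-processed triangle inequality of Christandl and M\"uller-Hermes \cite{CM17}, in its elementary max-relative entropy case. Applying it to the first use removes the need for an amortization inequality and for the monotonicity and quasi-convexity of an entanglement measure. We also give one-line proofs of the two facts about private states that \cite{DBW17} imports from \cite{HHHO09,WTB17}.

The paper is arranged as follows. Section~\ref{sec:prelim} fixes notation and treats private states. Section~\ref{sec:ent} proves \eqref{eq:main-1}, and Section~\ref{sec:key} proves \eqref{eq:main-2}. Section~\ref{sec:dis} contains closing remarks.

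\section{Preliminaries}\label{sec:prelim}

\subsection{States, channels, and partial transpose}

All systems are finite-dimensional, and $|A|$ is the dimension of $A$. A channel is a completely positive, trace-preserving linear map. We omit identity maps on systems that a map does not touch. The fidelity of two states is $F(\omega,\gamma)\coloneqq\norm{\sqrt{\omega}\sqrt{\gamma}}_1^2$. A state is separable if it is a mixture of pure states that are product across the cut between Alice and Bob.

Let $\T$ denote the transpose of all of Bob's systems, in fixed bases. It is an involution, and
\begin{equation}\label{eq:T-trace}
\Tr\{XY\}=\Tr\{\T(X)\T(Y)\}.
\end{equation}
For a linear map $\mc{A}$, put $\mc{A}^{\T}\coloneqq\T\circ\mc{A}\circ\T$. This is consistent with omitting identity maps, because $(\id\otimes\mc{A})^{\T}=\id\otimes\mc{A}^{\T}$. A state $\rho$ is PPT if $\T(\rho)$ is a state. A channel $\mc{P}$ is completely PPT-preserving if $\mc{P}^{\T}$ is a channel \cite{Rai01}.

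The maximally entangled state of Schmidt rank $M$ is $\Phi\coloneqq\frac1M\sum_{i,j}\op{ii}{jj}$. It satisfies
\begin{equation}\label{eq:swap}
M\T(\Phi)=\sum_{i,j}\op{ij}{ji}\eqqcolon\SWAP,
\end{equation}
and $-I\leq\SWAP\leq I$.

Let $\hat{A}\simeq A'$ belong to Alice and $\hat{B}\simeq B'$ to Bob. The Choi operator of a linear map $\mc{A}_{A'B'\to AB}$ is
\begin{equation}
J^{\mc{A}}\coloneqq\sum_{i,j,k,l}\op{ik}{jl}_{\hat{A}\hat{B}}\otimes\mc{A}(\op{ik}{jl}_{A'B'}).
\end{equation}
The correspondence $\mc{A}\mapsto J^{\mc{A}}$ is a linear bijection. The map $\mc{A}$ is completely positive if and only if $J^{\mc{A}}\geq0$ \cite{Choi75}, and it is trace preserving if and only if $\Tr_{AB}\{J^{\mc{A}}\}=I$. Exchanging the summation indices $k$ and $l$ shows that
\begin{equation}\label{eq:T-choi}
J^{\mc{A}^{\T}}=\T(J^{\mc{A}}).
\end{equation}

\subsection{Adaptive protocols}

A protocol with $n$ uses of $\mc{N}_{A'B'\to AB}$ consists of an initial state $\rho_{L_AA'B'L_B}$ and channels $\mc{P}_1,\ldots,\mc{P}_n$. Its output is
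\begin{equation}\label{eq:protocol}
\omega\coloneqq(\mc{P}_n\circ\mc{N}\circ\cdots\circ\mc{P}_1\circ\mc{N})(\rho).
\end{equation}
The systems $L_A$ and $L_B$ are the memories of Alice and Bob. Their dimensions are arbitrary and may change from one round to the next. Each $\mc{P}_i$ acts on everything that the two parties hold. For $n=0$, the output is the initial state itself.

\subsection{Private states and privacy test}\label{sec:private}

A private state with $K$ key values \cite{HHHO09} lives on key systems $K_A,K_B$ of dimension $K$ and shield systems $S_A,S_B$. It has the form $\gamma=U(\Phi_{K_AK_B}\otimes\theta_{S_AS_B})U^\dag$, where $\theta$ is a state and $U=\sum_{i,j}\op{ij}{ij}\otimes U^{ij}_{S_AS_B}$ with each $U^{ij}$ unitary. Equivalently, $\gamma=G\theta G^\dag$ for the isometry
\begin{equation}
G\coloneqq\frac{1}{\sqrt{K}}\sum_i\ket{ii}_{K_AK_B}\otimes U^{ii}_{S_AS_B}.
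\end{equation}
The projection $\Pi\coloneqq GG^\dag$ is the privacy test for $\gamma$. We need two properties of it. Both are known \cite{HHHO09,WTB17}, and both are instances of the Cauchy--Schwarz inequality.

First, $\Pi\sqrt{\gamma}=\sqrt{\gamma}$, and so every state $\omega$ satisfies
\begin{equation}\label{eq:fid-test}
F(\omega,\gamma)\leq\norm{\sqrt{\omega}\,\Pi}_2^2\,\norm{\sqrt{\gamma}}_2^2=\Tr\{\Pi\omega\},
\end{equation}
where $\norm{\cdot}_2$ is the Hilbert--Schmidt norm.

Second, let $a=\sum_i\ket{i}\otimes a_i$ and $b=\sum_i\ket{i}\otimes b_i$ be unit vectors of $K_AS_A$ and $K_BS_B$. Then
\begin{align}
\sqrt{K}\,\norm{G^\dag(a\otimes b)}
&=\Big\Vert\sum_i(U^{ii})^\dag(a_i\otimes b_i)\Big\Vert\nonumber\\
&\leq\sum_i\norm{a_i}\,\norm{b_i}\leq1.
\end{align}
Squaring and averaging gives
\begin{equation}\label{eq:sep-test}
\Tr\{\Pi\sigma\}\leq\frac1K\quad\text{for every separable state }\sigma.
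\end{equation}

\section{Entanglement generation from bipartite quantum interactions}\label{sec:ent}

\subsection{Bidirectional max-Rains information}

\begin{definition}[\cite{DBW17}]\label{def:rains}
For a channel $\mc{N}_{A'B'\to AB}$, let $\Gamma^{2\to2}(\mc{N})$ be the optimal value of the following program in operators $V,Y$ on $\hat{A}\hat{B}AB$:
\begin{align}
\textnormal{minimize}\quad&\norm{\Tr_{AB}\{V+Y\}}_\infty\nonumber\\
\textnormal{subject to}\quad&V,Y\geq0,\quad\T(V-Y)\geq J^{\mc{N}}.\label{eq:sdp}
\end{align}
The bidirectional max-Rains information of $\mc{N}$ is $R^{2\to2}_{\max}(\mc{N})\coloneqq\log_2\Gamma^{2\to2}(\mc{N})$.
\end{definition}

\subsection{PPT-assisted protocols and their transposes}

An $(n,M,\varepsilon)$ protocol for PPT-assisted entanglement generation is a protocol \eqref{eq:protocol} in which $\rho$ is PPT, every $\mc{P}_i$ is completely PPT-preserving, and $\Tr\{\Phi\omega\}\geq1-\varepsilon$ for $\Phi$ of Schmidt rank $M$.

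By these definitions, $\T(\rho)$ is a state and the maps $\mc{P}_i^{\T}$ are channels, so that they form a second protocol. We insert arbitrary linear maps in place of $\mc{N}$ in both:
\begin{align}
\Omega(\mc{A}_1,\ldots,\mc{A}_n)&\coloneqq\mc{P}_n\mc{A}_n\cdots\mc{P}_1\mc{A}_1(\rho),\\
\Omega'(\mc{A}_1,\ldots,\mc{A}_n)&\coloneqq\mc{P}_n^{\T}\mc{A}_n\cdots\mc{P}_1^{\T}\mc{A}_1(\T(\rho)),
\end{align}
where juxtaposition means composition. We write $\Omega(\mc{A})$ and $\Omega'(\mc{A})$ when all the arguments equal $\mc{A}$. Like any protocol, each of $\Omega$ and $\Omega'$
\begin{enumerate}
\item[(i)] is linear in each argument,
\item[(ii)] is positive semi-definite when all arguments are completely positive, and
\item[(iii)] has unit trace when all arguments are channels.
\end{enumerate}
Cancelling adjacent factors of $\T$ gives
\begin{equation}\label{eq:T-protocol}
\Omega'(\mc{A}_1,\ldots,\mc{A}_n)=\T\big(\Omega(\mc{A}_1^{\T},\ldots,\mc{A}_n^{\T})\big).
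\end{equation}

\subsection{Strong converse rate for entanglement generation}

\begin{theorem}[{\cite[Theorem~1]{DBW17}}]\label{thm:ent}
Let $n,M\in\mathbb{N}$ and $\varepsilon\in[0,1)$. Every $(n,M,\varepsilon)$ protocol for PPT-assisted entanglement generation over a finite-dimensional bidirectional channel $\mc{N}$ satisfies
\begin{equation}
\frac1n\log_2M\leq R^{2\to2}_{\max}(\mc{N})+\frac1n\log_2\frac{1}{1-\varepsilon}.
\end{equation}
\end{theorem}

\begin{proof}
Let $V,Y$ be feasible in \eqref{eq:sdp}, with objective value $\lambda$. We have $\lambda>0$, since $V=Y=0$ is infeasible. Add the positive semi-definite operator
\begin{equation}
\big(\lambda I-\Tr_{AB}\{V+Y\}\big)\otimes\frac{I_{AB}}{2|A||B|}
\end{equation}
to both $V$ and $Y$. This leaves $V-Y$ unchanged and makes $\Tr_{AB}\{V+Y\}=\lambda I$.

Let $\mc{V}_+$ and $\mc{V}_-$ be the maps with Choi operators $V/\lambda$ and $Y/\lambda$. They are completely positive and their sum is a channel; that is, they form an instrument. By \eqref{eq:T-choi}, the last constraint in \eqref{eq:sdp} says that
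\begin{equation}\label{eq:dominate}
\mc{N}+\mc{Z}=\lambda(\mc{V}_+-\mc{V}_-)^{\T}
\end{equation}
for some completely positive map $\mc{Z}$. Now
\begin{align}
M\Tr\{\Phi\omega\}
&\leq M\Tr\{\Phi\,\Omega(\mc{N}+\mc{Z})\}\label{eq:chain-1}\\
&=\lambda^n\Tr\{\SWAP\,\Omega'(\mc{V}_+-\mc{V}_-)\}\label{eq:chain-2}\\
&\leq\lambda^n\Tr\{\Omega'(\mc{V}_++\mc{V}_-)\}\label{eq:chain-3}\\
&=\lambda^n.\label{eq:chain-4}
\end{align}
For \eqref{eq:chain-1}, expand $\Omega(\mc{N}+\mc{Z})$ by (i). One term is $\omega$, and the others are positive semi-definite by (ii). For \eqref{eq:chain-2}, apply $\T$ to both factors as in \eqref{eq:T-trace}, and use \eqref{eq:swap}, \eqref{eq:T-protocol}, and \eqref{eq:dominate}. For \eqref{eq:chain-3}, expand both sides by (i) as sums over $s\in\{+,-\}^n$. The operators $\tau_s\coloneqq\Omega'(\mc{V}_{s_1},\ldots,\mc{V}_{s_n})$ are positive semi-definite by (ii), and so, term by term,
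\begin{equation}
s_1\cdots s_n\Tr\{\SWAP\,\tau_s\}\leq\Tr\{\tau_s\}.
\end{equation}
Finally, \eqref{eq:chain-4} is (iii).

Hence $(1-\varepsilon)M\leq\lambda^n$. Minimizing over $V,Y$ and taking logarithms gives the claim.
\end{proof}

\begin{remark}
The chain describes an experiment. Run the transposed protocol with the instrument $\{\mc{V}_+,\mc{V}_-\}$ in place of each channel use, obtaining signs $s_1,\ldots,s_n$. Then measure $\SWAP$ on the output, obtaining a sign $s_0$. Lines \eqref{eq:chain-1} and \eqref{eq:chain-2} state that
\begin{equation}
\Tr\{\Phi\omega\}\leq\frac{\lambda^n}{M}\,\mathbb{E}[s_0s_1\cdots s_n],
\end{equation}
and the remaining two lines state that this mean is at most one. The pairs of feasible operators constructed step by step in \cite{WFD19,BW18,DBW17} correspond to sorting the outcomes by the product of their signs.
\end{remark}

\begin{remark}\label{rem:order}
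The proof never uses the order of the channel uses, and it allows a different instrument for each use. Let $\Omega$ be any function of $n$ linear maps, with values in the operators on two $M$-dimensional systems. Suppose that both $\Omega$ and the function $\Omega'$ defined by \eqref{eq:T-protocol} satisfy \textnormal{(i)--(iii)}. Then the same four lines give
\begin{equation}
M\Tr\{\Phi\,\Omega(\mc{N}_1,\ldots,\mc{N}_n)\}\leq\prod_{i=1}^n\Gamma^{2\to2}(\mc{N}_i)
\end{equation}
for all bidirectional channels $\mc{N}_1,\ldots,\mc{N}_n$. This covers a process without a definite causal order \cite{CDPV13}, provided that its partial transpose is also a valid process. See \cite{RT21} for robustness bounds on such general processes.
\end{remark}

Call $R$ a strong converse rate if, for every $\varepsilon\in[0,1)$ and $\delta>0$, no $(n,M,\varepsilon)$ protocol with $M\geq2^{n(R+\delta)}$ exists once $n$ is large. Let $\widetilde{Q}^{2\to2}_{\PPT}(\mc{N})$ be the infimum of these rates. By Theorem~\ref{thm:ent}, a protocol whose rate exceeds $R^{2\to2}_{\max}(\mc{N})$ by $\delta$ has fidelity at most $2^{-n\delta}$. This gives the following.

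\begin{corollary}
Every finite-dimensional bidirectional channel $\mc{N}$ satisfies $\widetilde{Q}^{2\to2}_{\PPT}(\mc{N})\leq R^{2\to2}_{\max}(\mc{N})$.
\end{corollary}

\section{Secret key agreement from bipartite quantum interactions}\label{sec:key}

\subsection{Bidirectional max-relative entropy of entanglement}

The next definition is that of \cite{DBW17}, with the max-relative entropy written out as an operator inequality.

\begin{definition}[\cite{DBW17}]\label{def:emax}
The bidirectional max-relative entropy of entanglement of a channel $\mc{N}_{A'B'\to AB}$ is $E^{2\to2}_{\max}(\mc{N})\coloneqq\log_2\mu$, where
\begin{equation}
\mu\coloneqq\sup_{\psi,\varphi}\,\min_{t,\sigma}\,\{t:\ \mc{N}(\psi_{\hat{A}A'}\otimes\varphi_{B'\hat{B}})\leq t\sigma\}.
\end{equation}
Here $\psi$ and $\varphi$ range over pure states, and $\sigma$ ranges over states that are separable across $\hat{A}A:B\hat{B}$.
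\end{definition}

Thus, for every pure product input $\psi\otimes\varphi$,
\begin{equation}\label{eq:product-input}
\mc{N}(\psi\otimes\varphi)\leq\mu\sigma\quad\text{for some separable state }\sigma.
\end{equation}
This remains true with arbitrary memories $L_A,L_B$ in place of $\hat{A},\hat{B}$. Indeed, by the Schmidt decomposition, a pure state of $L_AA'$ arises from a pure state of $\hat{A}A'$ through a channel $\hat{A}\to L_A$, and likewise for Bob. These local channels commute with $\mc{N}$, and they preserve both operator inequalities and separability.

\subsection{LOCC-assisted protocols}

An LOCC-assisted protocol is a protocol \eqref{eq:protocol} in which the initial state is prepared by LOCC and the $\mc{P}_i$ are LOCC channels. As in \cite{DBW17}, its secrecy is assessed in purified form. Each LOCC step, including the preparation, is implemented by an isometry
\begin{equation}
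\sum_y\ket{y}\otimes C_y\otimes D_y.
\end{equation}
The operator $C_y$ acts on Alice's systems and $D_y$ on Bob's, and their outputs include the local purifying systems. The parties keep those systems, which together make up the shields $S_A$ and $S_B$. The eavesdropper receives the transcripts $y$ and the environment of each use of $\mc{N}$. The protocol is an $(n,K,\varepsilon)$ protocol if the final state $\omega$ of $S_AK_AK_BS_B$ satisfies $F(\omega,\gamma)\geq1-\varepsilon$ for some private state $\gamma$ with $K$ key values.

Count the shields as part of the memories, and trace out the eavesdropper. Each LOCC step then has the product Kraus operators $C_y\otimes D_y$. Hence $\omega$ has the form \eqref{eq:protocol}, with a separable initial state and with channels $\mc{P}_i$ that send separable states to separable states. We call any protocol with these two properties \emph{separability preserving}. Nothing else about LOCC will be used.

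\subsection{Strong converse rate for secret key agreement}

\begin{theorem}[{\cite[Theorem~2]{DBW17}}]\label{thm:key}
Let $n,K\in\mathbb{N}$ and $\varepsilon\in[0,1)$. Every $(n,K,\varepsilon)$ protocol for LOCC-assisted secret key agreement over a finite-dimensional bidirectional channel $\mc{N}$ satisfies
\begin{equation}
\frac1n\log_2K\leq E^{2\to2}_{\max}(\mc{N})+\frac1n\log_2\frac{1}{1-\varepsilon}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\Pi$ be the privacy test for the target state $\gamma$. Let $p_m$ be the supremum of $\Tr\{\Pi\omega\}$ over all separability-preserving protocols with $m$ uses of $\mc{N}$ and output systems $S_AK_AK_BS_B$. By \eqref{eq:sep-test}, $p_0\leq1/K$.

Consider such a protocol with $m\geq1$. Since $\Tr\{\Pi\omega\}$ is linear in the separable initial state $\rho$, we may take $\rho$ to be a pure product state. Then \eqref{eq:product-input} gives $\mc{N}(\rho)\leq\mu\sigma$ with $\sigma$ separable. Apply the rest of the protocol to both sides. The result is $\omega\leq\mu\omega'$, where $\omega'$ is the output of the protocol that starts in the separable state $\mc{P}_1(\sigma)$ and makes the remaining $m-1$ uses. Therefore $p_m\leq\mu p_{m-1}$.

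Together with \eqref{eq:fid-test}, this yields
\begin{equation}
1-\varepsilon\leq p_n\leq\mu^np_0\leq\frac{\mu^n}{K},
\end{equation}
and taking logarithms gives the claim.
\end{proof}

\bigskip
Define $\widetilde{P}^{2\to2}_{\LOCC}(\mc{N})$ in the same way as $\widetilde{Q}^{2\to2}_{\PPT}(\mc{N})$, with $(n,K,\varepsilon)$ protocols in place of $(n,M,\varepsilon)$ protocols. The fidelity again decays exponentially at rates above the bound, and we obtain the following.

\begin{corollary}
Every finite-dimensional bidirectional channel $\mc{N}$ satisfies $\widetilde{P}^{2\to2}_{\LOCC}(\mc{N})\leq E^{2\to2}_{\max}(\mc{N})$.
\end{corollary}

\section{Discussion}\label{sec:dis}

We have derived the two general strong converse bounds of \cite{DBW17} directly from the definitions, in the finite-dimensional setting of that paper and with no loss in the constants. Neither proof quantifies the entanglement that Alice and Bob hold during the protocol. For entanglement generation, the normalization of the transposed protocol replaces the amortization inequality of \cite{DBW17} and the subadditivity of \cite{BDWW19}. For secret key agreement, it is enough to compare $m$ channel uses with $m-1$. We have not revisited the further results of \cite{DBW17} on channels with symmetry and on private reading.

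The two proofs differ because the two definitions do. A feasible point in Definition~\ref{def:rains} supplies one map that dominates $\mc{N}$ on all inputs, and this map can be substituted for every use at once. In Definition~\ref{def:emax}, the dominating separable state may depend on the input in an arbitrary way, which is why our proof of Theorem~\ref{thm:key} relies on there being a first use. We do not know whether Theorem~\ref{thm:key} has an extension like that in Remark~\ref{rem:order}.

\end{document}
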